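# Maximizing weakly k-submodular functions under max- and mean-generated noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments on approximately k-submodular maximization multiply the objective by the maximum or the mean of hidden location weights in $[1-\epsilon,1]$. The guarantee previously available for these models tends to zero as the matroid rank grows. We prove rank-independent guarantees for monotone functions with diminishing-return ratio at least $\alpha$, for fixed $\alpha>0$ and $\epsilon<1$.

Under max-generated noise, restarted greedy attains the noiseless ratio $\alpha/(1+\alpha)$. Under mean-generated noise, greedy has no constant ratio, but a randomized local search with a changing potential does. For every $k$, every matroid and $\alpha\ge0.7$, it attains $0.98\,\alpha/(1+\alpha)$, up to an arbitrarily small loss. For $k=1$ and every $\alpha<1$, we determine the exact approximation threshold among algorithms that query only feasible sets. This threshold is strictly below the noiseless ratio $1-e^{-\alpha}$, and it stops decreasing at a critical noise level smaller than $1/6$.

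## 0 Introduction

In sensor placement, each chosen location receives one of $k$ sensor types, and a set function measures the information collected. Locations differ in reliability, so the reported value is a distorted version of the true one.

The paper [1] studies objectives that are both noisy and only weakly k-submodular. Its experimental section describes two distortions taken from Zheng et al. [2]. In *max generation* (MaxG), the value is multiplied by the largest weight of a chosen location. In *mean generation* (MeanG), it is multiplied by the average weight.

Both models fall between the two theorems of [1]. They need not preserve marginal gains up to any factor, so the constant-factor theorem does not apply. The other theorem gives a ratio of order $1/(\epsilon B)$ at rank $B$. This leaves a natural question: **how much do these two kinds of noise really cost?**

## 1 Related work

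Without noise, greedy gives $1/2$ for monotone k-submodular maximization over a matroid [3]. This is optimal as $k\to\infty$ [4], and the exact unconstrained threshold is $k/(2k-1)$ [5]. With diminishing-return (DR) ratio $\alpha$, greedy gives $\alpha/(1+\alpha)$ [1]. For $k=1$ and a size constraint, it gives $1-e^{-\alpha}$ [6].

For arbitrary multiplicative errors of constant size, polynomially many queries give no constant ratio [7]. Accordingly, the guarantees in [1, 2, 8] for such errors decay with $B$. Constant ratios are known when marginal gains are approximately preserved [1, 2], when the true function is available [2], and, for $k=1$, when errors are independent across sets [9, 10]. None of these assumptions covers MaxG or MeanG.

Theorem 1 below treats greedy in both models. Theorem 2 gives the local search guarantee for MeanG. At large rank, it also approximates the true function, which the algorithm never sees. Theorem 3 gives the query lower bounds for $k=1$.

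Our potentials average the objective over random subsets of the solution. This idea is due to Filmus and Ward [11], and Huang et al. [10] used it for independent noise. The hybrid solutions adapt the exchange argument of [1, 3]. The lower bound uses the hidden-set method of Nemhauser and Wolsey [12]. The new ingredients are a one-parameter family of potentials, a sweep that copes with the unknown correct parameter, and a hard function that hides the weights as well as the optimum.

Section 2 gives definitions. Section 3 contains the algorithms and proofs. Section 4 evaluates the ratios, and Section 5 concludes.

## 2 Preliminaries

Let $N$ be a set of $n$ locations carrying a matroid of rank $B$. An *assignment* is a set $S\subseteq N\times[k]$ of pairs with distinct locations. It is *feasible* if its set of locations, $\operatorname{supp}S$, is independent. When $S+e$ is an assignment and $e\notin S$, write $\Delta_eh(S)=h(S+e)-h(S)$. Fix $\alpha\in(0,1]$ and $\epsilon\in(0,1)$.

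**Definition 1: α-weakly k-submodular function.** A monotone function $h$ on assignments, with $h(\emptyset)=0$, is α-weakly k-submodular if $\Delta_eh(S)\ge\alpha\Delta_eh(T)$ whenever $S\subseteq T$ and the location of $e$ is outside $\operatorname{supp}T$.

**Definition 2: generated noise.** Let $h$ be as above, and let $\xi:N\to[1-\epsilon,1]$ be arbitrary. Write $\xi_e$ for the weight of the location of $e$. Put $H(\emptyset)=0$, and otherwise
$$\text{MaxG: } H(S)=h(S)\max_{e\in S}\xi_e,\qquad \text{MeanG: } H(S)=h(S)\,\mu(S),\quad \mu(S)=\frac1{|S|}\sum_{e\in S}\xi_e .$$

The formulas in [1] have an additional constant factor, which affects no ratio. An algorithm knows $\alpha$ and $\epsilon$ and has oracles for $H$ and the matroid. It has no access to $h$ or $\xi$. The feasible maxima of $H$ and $h$ are denoted by $\mathrm{OPT}$ and $V$, so $(1-\epsilon)V\le\mathrm{OPT}\le V$.

**Definition 3: the ratios.** Put $\kappa=1$ if $\delta\ge0$, and $\kappa=\alpha$ if $\delta<0$. For $-1\le\delta<1$, define
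$$R_1(\delta)=\alpha\int_0^1t^{-\delta}e^{\alpha(t-1)}\,dt,\qquad R_*(\delta)=\frac{\alpha}{1+\alpha}\prod_{j\ge1}\Big(1+\frac{\delta}{(j-\delta)(1+\alpha+\kappa j)}\Big).$$
Both are $+\infty$ for $\delta\ge1$. With $I=[-\epsilon,\epsilon/(1-\epsilon)]$, set
$$\rho_1=\min_{\delta\in I}\frac{R_1(\delta)}{1+\delta},\qquad \rho_*=\min_{\delta\in I}\frac{R_*(\delta)}{1+\delta}.$$

We use Brualdi's exchange theorem [13], applied to a truncation of the matroid.

**Lemma 1.** Two feasible assignments of equal size can be indexed as $S=\{s_1,\dots,s_b\}$ and $O=\{o_1,\dots,o_b\}$ so that every $S-s_i+o_i$ is feasible and pairs with the same location have the same index.

## 3 Algorithms and analysis

### 3.1 Greedy algorithm

Greedy repeatedly makes the feasible addition with the largest value of $H$, until it has $B$ pairs.

**Theorem 1.**

(a) Under MaxG, run greedy from every feasible singleton. The best result has value at least $\frac{\alpha}{1+\alpha}\mathrm{OPT}$.

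(b) Under MeanG, greedy can have ratio $O(1/\log B)$, even when $k=1$ and $h$ is additive.

**Proof.** (a) Here $H$ is monotone, so some optimum $O$ has size $B$. Consider the run $S^1\subset\dots\subset S^B$ started from a pair of $O$ of largest weight $m$.

Put $O^1=O$. Obtain $O^j\supseteq S^j$ by inserting the $j$-th greedy pair into $O^{j-1}$ and deleting a pair $o_j\notin S^{j-1}$. Delete the pair at the same location if there is one, and otherwise use matroid exchange. Then $S^{j-1}+o_j$ is feasible and $O^B=S^B$.

The multiplier never decreases when a pair is added. Hence
$$H(S^j)-H(S^{j-1})\ge m\,\Delta_{o_j}h(S^{j-1})\ge\alpha m\,[h(O^{j-1})-h(O^j)].$$
Summing and using $mh(S^B)\le H(S^B)$ gives $H(S^B)\ge\alpha[\mathrm{OPT}-H(S^B)]$.

(b) Allow one element from each of the parts $\{a_1\},\{a_2,b_2\},\dots,\{a_B,b_B\}$. Set $h(a_1)=1$, and $h(a_j)=0$, $h(b_j)=\epsilon/j$ for $j\ge2$. Give each $a_j$ weight $1$ and each $b_j$ weight $1-\epsilon$. Break ties by smallest index.

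After $a_1,\dots,a_{j-1}$, adding $a_j$ gives value $1$. Adding $b_l$ with $l\ge j$ gives $(1-\epsilon/j)(1+\epsilon/l)<1$. Greedy therefore ends with value $1$, while $\mathrm{OPT}\ge(1-\epsilon)(1+\epsilon\sum_{j=2}^B1/j)$. ∎

### 3.2 Sweep local search

From now on the noise is MeanG. The algorithm uses a weight function $\nu_\delta$ on $(0,1]$, in one of two versions.

The *one-type version* requires $k=1$ and uses $\nu_\delta(t)=t^{-\delta}e^{\alpha(t-1)}$. For this version, write $(R,\rho)=(R_1,\rho_1)$.

The *general version* allows any $k$. For this version, write $(R,\rho)=(R_*,\rho_*)$ and define
$$m_0=\frac1{1+\alpha},\qquad m_{j+1}=\frac{j(1+\alpha+\kappa j)+\delta(1+\kappa j)}{(j+1)(1+\alpha+\kappa(j+1))}\,m_j,$$
$$M_\delta(t)=\sum_{j\ge0}m_j(1-t)^j,\qquad \nu_\delta(t)=M_\delta(t)-\kappa(1-t)M_\delta'(t).\tag{1}$$

Let $S_t$ contain each pair of $S$ independently with probability $t$. For a small constant $\tau\in(0,\alpha)$, the potential is
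$$\Phi_\delta(S)=\int_\tau^1\frac{\nu_\delta(t)}{t}\,\mathbb E\,H(S_t)\,dt .$$
Let $v$ be the largest value of $H$ on a feasible singleton. We may assume $v>0$, since otherwise all feasible values vanish.

**Algorithm 1: Sweep local search**

Input: the two oracles and constants $\tau,b_0$.

1. Record every feasible assignment of size less than $b_0$.
2. For each $b=b_0,\dots,B$, choose any feasible $S$ of size $b$. Take equally spaced points $\epsilon/(1-\epsilon)=\delta_0>\dots>\delta_b=-\epsilon$. For $j=0,\dots,b$, **continuing from the current $S$**:
   - Estimate the gain in $\Phi_{\delta_j}$ of every feasible replacement of one pair, to within $v/b^2$.
   - If some estimate exceeds $2v/b^2$, make that replacement and repeat.
   - Otherwise, record $S^{(j)}=S$.
3. Return the recorded assignment with the largest value of $H$.

A replacement may keep the location and change only the type.

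**Lemma 2.** In the general version, $M=M_\delta$ and $\nu=\nu_\delta$ are nonnegative and jointly continuous on $I\times(0,1]$. They satisfy $M(1)=\nu(1)=1/(1+\alpha)$ and
$$\nu'+\alpha M'+\delta\nu/t=0.\tag{2}$$
Moreover, $M'\le0$ if $\delta\ge0$, $M'\ge0$ if $\delta<0$, and $\alpha M(0+)=R_*(\delta)$.

**Proof.** The coefficients are continuous in $\delta$ and grow at most polynomially, uniformly on $I$. This gives convergence and continuity. Since $\nu=\sum(1+\kappa j)m_j(1-t)^j$, multiplying (2) by $t$ and comparing coefficients gives exactly the recurrence.

For $j\ge1$, the coefficient $m_j$ has the sign of $\delta$. This proves the sign of $M'$, and nonnegativity when $\delta\ge0$. When $\delta<0$, both $\nu'$ and $M'$ are nonnegative. Then (2) gives $\nu\ge0$, and (1) gives $M\ge0$.

Finally, $(1+\alpha)M(t)={}_2F_1(p,q;c;1-t)$, where $pq=\delta/\kappa$, $c=1+(1+\alpha)/\kappa$ and $c-p-q=1-\delta$. At $t=0$ the series diverges if $\delta\ge1$. If $\delta<1$, Gauss's summation theorem gives
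$$\frac{\Gamma(c)\Gamma(c-p-q)}{\Gamma(c-p)\Gamma(c-q)}=\prod_{j\ge0}\Big(1+\frac{pq}{(c+j)(1-\delta+j)}\Big),$$
which is the product in Definition 3. ∎

Fix $S,O$ as in Lemma 1. Put $X^i=S_t\setminus\{s_i\}$ and
$$f(t)=\mathbb E\,h(S_t),\qquad g(t)=\sum_i\mathbb E\,\Delta_{o_i}h(X^i).$$
Define $R^\tau(\delta)=\alpha\int_\tau^1\nu_\delta$ in the one-type version, and $R^\tau(\delta)=(\alpha-\tau)M_\delta(\tau)$ in the general version.

**Lemma 3.** For every $\delta\in I$,
$$\int_\tau^1\nu_\delta\,\big(g-f'+\delta f/t\big)\,dt\ \ge\ R^\tau(\delta)\,h(O)-h(S).$$

**Proof.** *One-type version.* Adding the elements of $O$ to $S_t$ and applying Definition 1 gives $g\ge\alpha(h(O)-f)$. Since $\nu'=(\alpha-\delta/t)\nu$, the integrand is at least $\alpha\nu h(O)-(\nu f)'$. Integrate, using $\nu(1)=1$.

*General version.* Form the hybrid $Z=S_t\cup\{o_i:s_i\notin S_t\}$. It is an assignment by Lemma 1, and it is used only in the analysis. Let $Z^i$ be $Z$ without its pair of index $i$. Put
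$$u(t)=\mathbb E\,h(Z),\qquad D=u-f,\qquad \lambda=\sum_i\mathbb E\,\Delta_{o_i}h(Z^i).$$
Monotonicity gives
$$u'=\sum_i\mathbb E[\Delta_{s_i}h(Z^i)-\Delta_{o_i}h(Z^i)]\ge-\lambda.$$
Adding the pairs of $Z\setminus S_t$ in index order gives
$$D=(1-t)\sum_i\mathbb E\,\Delta_{o_i}h(Y^i),\qquad Y^i=X^i\cup\{o_j:j<i,\ s_j\notin S_t\}.$$
Because $X^i\subseteq Y^i\subseteq Z^i$, Definition 1 yields
$$g\ge-\alpha u',\qquad (1-t)g\ge\alpha D,\qquad D\ge-\alpha(1-t)u'.\tag{3}$$

We claim that
$$\nu g\ge-\alpha(Mu'+M'D).\tag{4}$$
If $\delta\ge0$, multiply the first two inequalities of (3) by $M$ and $-M'$ and add. If $\delta<0$, the first inequality gives
$$\nu g\ge-\alpha Mu'+\alpha^2(1-t)M'u',$$
and the third inequality, with $M'\ge0$, gives (4).

By (4) and (2), the integrand is at least $-(\alpha Mu+\nu f)'$. Since $u(1)=f(1)=h(S)$, the integral is at least $\alpha M(\tau)u(\tau)-h(S)$.

At $t=\tau$, the hybrid contains a random subset of $O$ that omits each $o_i$ with probability $\tau$. Restoring the omitted pairs in order gives
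$$h(O)-u(\tau)\le\frac\tau\alpha\sum_i\Delta_{o_i}h(\{o_1,\dots,o_{i-1}\})=\frac\tau\alpha h(O).$$
This completes the proof. ∎

In the rest of this subsection, asymptotic notation refers to $b\to\infty$ with $\alpha,\epsilon,\tau$ fixed. It is uniform in all other data.

**Lemma 4.** Suppose no feasible replacement increases $\Phi_\delta(S)$ by more than $3v/b^2$. Put $d=\mu(O)/\mu(S)-1$, which lies in $I$. Then
$$H(S)\ge\frac{R^\tau(\delta)}{1+d}H(O)+(d-\delta)\Phi_\delta(S)-o(V).\tag{5}$$

**Proof.** Write $\mu=\mu(S)$. Replacing $s_i$ by $o_i$ changes $\mathbb E\,H(S_t)$ by $t$ times the expectation of
$$\mu(X^i+o_i)\Delta_{o_i}h(X^i)-\mu(X^i+s_i)\Delta_{s_i}h(X^i)+\frac{\xi_{o_i}-\xi_{s_i}}{|X^i|+1}h(X^i).\tag{6}$$

By Hoeffding's inequality, the size and total weight of $S_t$ are within $b^{2/3}$ of $tb$ and $tb\mu$, except with probability at most $4e^{-2b^{1/3}}$. Every term in (6) is $O(V)$, so the exceptional event contributes $o(V)$ even after summing over $i$. Outside that event, both means in (6) equal $(1+o(1))\mu$, and the denominator equals $(1+o(1))tb$.

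Definition 1 also gives
$$\sum_i\big(f(t)-\mathbb E\,h(X^i)\big)=tf'(t)=\mathbb E\sum_{s\in S_t}\Delta_sh(S_t-s)\le V/\alpha .$$
The summands on the left are nonnegative, and $\sum_i(\xi_{o_i}-\xi_{s_i})=b\mu d$. Thus the last terms of (6) have total expectation $\mu d\,f/t+o(V)$.

Summing the $b$ local optimality conditions gives
$$\mu\int_\tau^1\nu\,\big[(1-o(1))g-f'+d\,f/t\big]\,dt\le o(V).$$
Both $f'$ and $f/t$ are $O(V)$. Hence $\int_\tau^1\nu g=O(V)$, and the factor $1-o(1)$ may be removed.

The same concentration bound gives $\Phi_\delta(S)=\mu\int_\tau^1\nu f/t\,dt+o(V)$. Write $d=\delta+(d-\delta)$, apply Lemma 3, and use $\mu h(O)=H(O)/(1+d)$. ∎

The middle term of (5) vanishes when $\delta=d$. However, $d$ is unknown and changes during the search. The next proof shows that the sweep succeeds without ever matching $\delta$ to $d$.

**Theorem 2.** Fix $\alpha\in(0,1]$, $\epsilon\in(0,1)$ and $\eta>0$. There are constants $\tau,b_0$ for which Algorithm 1 runs in time polynomial in $n,k$ and evaluates $H$ only on feasible assignments. For every matroid, with probability at least $1-\eta$:

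(a) its output has $H$-value at least $(\rho-\eta)\mathrm{OPT}$;

(b) if $B\ge b_0$, its last recorded assignment has $h$-value at least $(R(-\epsilon)-\eta)V$.

Here $(R,\rho)=(R_*,\rho_*)$ for arbitrary $k$, and the one-type version gives $(R_1,\rho_1)$ for $k=1$. The degree of the polynomial depends on $\alpha,\epsilon,\eta$.

**Proof.** An assignment of size at most $b$ with independent support has value $O(bv)$. Each stage therefore makes $O(b^3)$ replacements when the estimates are accurate, and we stop any stage that exceeds this bound. Sampling $t$ and $S_t$ polynomially many times makes all estimates accurate with probability $1-\eta$. The hypothesis of Lemma 4 then holds at every $S^{(j)}$.

Put $r_\tau=\min_{\delta\in I}R^\tau(\delta)/(1+\delta)$. As $\tau\downarrow0$, the functions $\alpha\int_\tau^1\nu_\delta$ increase to $R_1$ in the one-type version. In the general version, $\alpha M_\delta(\tau)$ increases to $R_*(\delta)$ for $\delta\ge0$ and is at least $R_*(\delta)$ for $\delta<0$. Continuity and compactness give $\liminf r_\tau\ge\rho$. Fix $\tau$ with $r_\tau\ge\rho-\eta/2$ and $R^\tau(-\epsilon)\ge R(-\epsilon)-\eta/2$.

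(a) Let $O$ maximize $H$. If $|O|<b_0$, it is recorded. Otherwise consider the sweep with $b=|O|$. Put
$$T=r_\tau\mathrm{OPT},\qquad z_j=(1+\delta_j)\Phi_{\delta_j}(S^{(j)}),\qquad d_j=\mu(O)/\mu(S^{(j)})-1.$$
Stage $j$ starts from $S^{(j-1)}$ and only increases its potential. Uniform continuity in $\delta$ therefore gives
$$z_j\ge z_{j-1}-o(V).\tag{7}$$

We claim that some $j$ satisfies
$$(d_j-\delta_j)(z_j-T)\ge-o(V).\tag{8}$$

- If $z_0\le T$, take $j=0$, since $d_0\le\delta_0$.
- If $z_b\ge T$, take $j=b$, since $d_b\ge\delta_b$.
- Otherwise take the first $j$ with $z_j<T$. By (7), $|z_j-T|=o(V)$.

For this $j$, put $q=(1+d_j)/(1+\delta_j)>0$. Then (5) and (8) give
$$H(S^{(j)})\ge T\Big(\frac1q+q-1\Big)-o(V)\ge T-o(V).$$
Since $V\le\mathrm{OPT}/(1-\epsilon)$, a sufficiently large $b_0$ proves (a).

(b) Choose a maximizer $O$ of $h$ of size $B$. At the last stage, $\delta=-\epsilon\le d$. Drop the middle term of (5) and divide by $\mu(S)$. ∎

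### 3.3 Optimality for one type

We first locate the minimum that defines $\rho_1$.

**Lemma 5.** The function $r(\delta)=R_1(\delta)/(1+\delta)$ satisfies $r'(0)<0$ and has a unique minimizer $\delta_\alpha\in(0,1/5)$. Moreover,
$$\rho_1=r\big(\min\{\delta_\alpha,\epsilon/(1-\epsilon)\}\big)<1-e^{-\alpha}.$$
In particular, $\rho_1$ is constant for $\epsilon\ge\delta_\alpha/(1+\delta_\alpha)$, a level smaller than $1/6$.

**Proof.** By Hölder's inequality $R_1$ is log-convex, so $r$ is strictly log-convex. Its logarithmic derivative is $\mathbb E[-\ln s]-1/(1+\delta)$, where $s$ has density proportional to $s^{-\delta}e^{\alpha s}$ on $(0,1)$.

The expectation strictly decreases with $\alpha$, because $s$ and $-\ln s$ are negatively correlated. At $\delta=0$ it is therefore less than $1$. At $\delta=1/5$ it is at least its value for $\alpha=1$, which is
$$\frac{\sum_{j\ge0}1/(j!\,(j+4/5)^2)}{\sum_{j\ge0}1/(j!\,(j+4/5))}>\frac{1.87}{2.1}>\frac56 .$$
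Finally, $r(0)=1-e^{-\alpha}$. ∎

For the hard instance, take $\delta\in[-1/6,1/5]$, put $a=1+\delta$, and define
$$G(x)=\alpha x\int_0^1s^{-\delta}e^{-\alpha x(1-s)}\,ds .$$
Both $G$ and $G(x)/x$ are smooth, $G(1)=R_1(\delta)$, and
$$G'-\delta G/x=\alpha(1-G).\tag{9}$$
Differentiation under the integral shows that $G'>0$ on $[0,1]$ and $G''<0$ on $[0,3/2]$. Chebyshev's integral inequality gives $G(1)\le\int_0^1s^{-1/5}e^{s-1}ds\le\frac54(1-1/e)<1$.

Write $t=x+y$ and $w=x+ay$. For $\zeta>0$ and $\sigma\in(0,1/2)$, put
$$\varphi(x,y)=\frac{tG(t)}{w},\qquad \psi(x,y)=\frac{t^{8/5}}{w},\qquad F_0=\varphi+\zeta\psi,$$
all with value $0$ at the origin. For $x\ge0$ and $0\le y\le1$, put $\hat x=\min\{x,1\}$, $\hat y=\min\{y,\sigma\}$ and
$$F(x,y)=F_0(\hat x,\hat y)+(y-\hat y)\big(1-G(\hat x)\big).$$
The factor $t/w$ will cancel the noise exactly. The term $\zeta\psi$ repairs the violations of diminishing returns that this factor causes on small sets.

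**Lemma 6.** Suppose either that $\alpha<1$ and $\zeta>0$, or that $\alpha=1$, $\delta>0$ is sufficiently small and $\zeta=C_0\delta^2$ for a suitable absolute constant $C_0$. For sufficiently small $\sigma$,
$$\partial_jF(p)\ge\alpha\,\partial_jF(q)\ge0\qquad(j=1,2)$$
whenever $p\le q$ coordinatewise and the derivatives exist.

**Proof.** Put $c_1=t/w$ and $c_2=at/w$. Both lie in $[5/6,6/5]$. Direct differentiation gives
$$\partial_j\psi=c_1t^{-2/5}\big(\tfrac85-c_j\big)\ge\tfrac13t^{-2/5},\qquad \partial_{jl}\psi=\frac{2t^{-2/5}}{w}\Big[\big(c_j-\tfrac45\big)\big(c_l-\tfrac45\big)-\tfrac4{25}\Big]\le0,\tag{10}$$
and
$$\partial_j\varphi=c_1G'(t)+c_1(1-c_j)G(t)/t.$$

By (9), the gradient of $\varphi$ at $(x,0)$ is $(A_1,A_2)=(G'(x),\alpha(1-G(x)))$. Both components are nonnegative and nonincreasing on $[0,1]$. Also $|c_1-1|\le y/t$. On the strip $x\le1$, $y\le\sigma$, we therefore have
$$|\partial_j\varphi(x,y)-A_j(x)|=O(y/t)=O(\sigma^{2/5}t^{-2/5}).$$
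For any fixed $\theta\in(0,1)$, a sufficiently small $\sigma$ thus ensures
$$|\partial_jF_0-A_j-\zeta\partial_j\psi|\le\theta\zeta\,\partial_j\psi.\tag{11}$$

*Case $\alpha<1$.* Choose $\theta$ with $(1-\theta)/(1+\theta)\ge\alpha$. For $x<1$, the derivative $\partial_1F$ is within a factor $1\pm\theta$ of
$$(1-y+\hat y)G'(x)+\zeta\,\partial_1\psi(x,\hat y).$$
This expression is nonnegative and nonincreasing in both variables. For $x>1$, we have $\partial_1F=0$. This proves the claim for $j=1$.

For $y<\sigma$, the derivative $\partial_2F$ is within a factor $1\pm\theta$ of the nonincreasing function $A_2(\hat x)+\zeta\partial_2\psi(\hat x,y)$. By (11), it is also at least $\alpha(1-G(\hat x))$. For $y>\sigma$, it equals $1-G(\hat x)$. These facts cover all comparisons for $j=2$.

*Case $\alpha=1$.* Take $\theta=1/2$. As above, both derivatives are nonnegative, $\partial_1F$ drops at $x=1$, and $\partial_2F$ drops at $y=\sigma$. It remains to show that the second derivatives are nonpositive on each piece. We have
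$$w\,\partial_{jl}\varphi=tG''(t)+(2-c_j-c_l)\Big(G'(t)-\frac{G(t)}t\Big)+2(1-c_j)(1-c_l)\frac{G(t)}t.\tag{12}$$

Uniformly for $0<\delta\le1/10$ and $t\le3/2$, the three terms are respectively at most $-ct$, $O(\delta t)$ and $O(\delta^2)$, for an absolute $c>0$. In the same range, (10) gives $w\,\partial_{jl}\psi\le-0.14\,t^{-2/5}$. Hence $\partial_{jl}F_0\le0$ on the strip when $\delta$ is small and $C_0$ is large.

For $y>\sigma$ and $x<1$, we have $\partial_{22}F=0$, $\partial_{12}F=-G'\le0$, and
$$\partial_{11}F\le\partial_{11}\varphi(x,\sigma)-G''(x)+\zeta\,\partial_{11}\psi(x,\sigma).$$
With $t=x+\sigma$, equation (12) bounds the first difference by $O(\sigma/t+\sigma^2/t^3)=O(\sigma^{2/5}t^{-7/5})$. The last term is at most $-0.1\,\zeta t^{-7/5}$, so it dominates for small $\sigma$. ∎

**Theorem 3.** Let $k=1$ and $\epsilon\in(0,1)$. Consider randomized algorithms under a size constraint that query $H$ only on feasible sets. Each of the following expected ratios requires $2^{\Omega(n)}$ queries, on instances with $B=\Theta(n)$:

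(a) $\rho_1+\eta$ for maximizing $H$, when $\alpha<1$ and $\eta>0$;

(b) $R_1(-\epsilon)+\eta$ for maximizing $h$, when $\alpha<1$, $\epsilon\le1/6$ and $\eta>0$;

(c) $1-1/e-c(\epsilon)$ for maximizing $H$, when $\alpha=1$, for some constant $c(\epsilon)>0$.

**Proof.** Take $\delta\in I\cap[-1/6,1/5]$ and parameters as in Lemma 6. Let $n=\lceil2/\sigma\rceil B$, and let $O$ be a uniformly random $B$-subset of $N$. Define
$$h(S)=F\big(|S\setminus O|/B,\ |S\cap O|/B\big).$$
Marginal gains are integrals of partial derivatives of $F$, so Lemma 6 shows that $h$ satisfies Definition 1.

Put $\xi_0=\min\{1,1/a\}$. Give weight $a\xi_0$ to the elements of $O$ and weight $\xi_0$ to all others. These weights lie in $[1-\epsilon,1]$, and $\mu(S)=\xi_0w/t$. Every feasible $S$ with $|S\cap O|\le\sigma B$ therefore has
$$H(S)=\xi_0\big(G(t)+\zeta t^{3/5}\big),\qquad t=|S|/B,\tag{13}$$
which does not depend on $O$.

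Fix the algorithm's random bits and answer its queries by (13). By Hoeffding's inequality for sampling without replacement, a fixed feasible set meets $O$ in more than $\sigma B$ elements with probability at most $e^{-\sigma^2B/2}$. Suppose the algorithm makes at most $e^{\sigma^2B/4}$ queries. With probability $1-o(1)$, all answers are then correct and the output also meets $O$ in at most $\sigma B$ elements.

On the other hand, $h(O)\ge1-\sigma$ and $H(O)\ge a\xi_0(1-\sigma)$. Averaged over $O$, the ratios for $H$ and $h$ are therefore at most
$$\frac{R_1(\delta)+\zeta}{(1+\delta)(1-\sigma)}+o(1)\qquad\text{and}\qquad\frac{F_0(1,\sigma)}{1-\sigma}+o(1).$$

For (a), take the minimizing $\delta$ from Lemma 5, and then take $\zeta$ and $\sigma$ small. For (b), take $\delta=-\epsilon$ and note that $F_0(1,\sigma)\to R_1(-\epsilon)+\zeta$ as $\sigma\to0$. For (c), since $r'(0)<0$, a small positive $\delta\in I$ satisfies $r(\delta)+C_0\delta^2<1-1/e$. Then take $\sigma$ small. ∎

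## 4 Numerical values

This section evaluates the proved formulas and involves no simulations.

**Corollary 1.** For every $\alpha>0$, the ratio $\rho_*$ is bounded below by a positive constant independent of $\epsilon$. If $\alpha\ge0.7$, then $\rho_*\ge0.98\,\alpha/(1+\alpha)$.

**Proof.** Let $P(\delta)$ be the product in Definition 3. For $0\le\delta<1$, it is smallest at $\alpha=1$. There its power series has nonnegative coefficients, beginning with $1$, $3/4$ and $\pi^2/24+1/4>0.66$. The cubic coefficient is at least $1/3$. Hence
$$P(\delta)-0.98(1+\delta)\ge0.66\big(\delta-\tfrac16\big)\big(\delta-\tfrac2{11}\big)+\tfrac13\delta^3\ge0.$$
Indeed, the quadratic term is negative only between its roots. There it exceeds $-10^{-4}$, while the cubic term exceeds $10^{-3}$.

For $\delta<0$, we have $P(\delta)\ge P(-1)>0$, which proves the first claim. If also $\alpha\ge0.7$, then
$$P(\delta)\ge1-|\delta|\sum_{j\ge1}\frac1{j(1.7+0.7j)}\ge1+\delta.$$
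Here the first three terms sum to less than $0.666$, and the tail is at most $\sum_{j\ge4}1/(0.7j(j+2))<0.322$. ∎

At $\alpha=1$, the guarantees of Theorem 2 have the following rounded values. The columns for $h$ require large rank.

| Noise level | $H$, $k=1$ | $H$, any $k$ | $h$, $k=1$ | $h$, any $k$ |
|---|---|---|---|---|
| $\epsilon\to0$ | 0.632 | 0.500 | 0.632 | 0.500 |
| $\epsilon=0.3$, as in [1] | 0.622 | 0.491 | 0.516 | 0.411 |
| $\epsilon\to1$ | 0.622 | 0.491 | 0.368 | 0.297 |

The critical level in Lemma 5 is then $\epsilon\approx0.117$. For large $k$, the guarantee for $H$ is within 2% of $1/2$, the limit that holds even without noise [4].

## 5 Conclusions

The dependence on the rank in the guarantee of [1] can be removed for both MaxG and MeanG. MaxG permits the full noiseless greedy ratio. MeanG permits 98% of it when $\alpha\ge0.7$, up to an arbitrarily small loss. For one type, $\alpha<1$ and feasible queries, Theorems 2 and 3 identify the exact threshold $\rho_1$.

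The exact MeanG threshold remains open for $k\ge2$, for $\alpha=1$, and for algorithms that may query infeasible sets.
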